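\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[ruled,noline]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dom}{dom}
\allowdisplaybreaks

\begin{document}
\title{A variable metric proximal stochastic gradient method that matches the best diagonal metric at a cost independent of the sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diagonal metrics are used in proximal stochastic gradient methods to correct a bad scaling of the variables. Yet the known linear rates of variance reduced methods of this kind, including the rate stated by Yu, Liu, Dai and Sun for VM-mSRGBB, depend on the Euclidean condition number. We replace it by $\kappa_*$, the condition number in the best diagonal metric, which is not given to the method. For a strongly convex composite problem with $n$ components in dimension $d$, our complexity is $O((n+\sqrt{n\kappa_*})\log(1/\epsilon))$ plus a one-time cost $O(\kappa_*d\log\chi)$, where $\chi$ is a rough upper bound on the Euclidean condition number. The one-time cost depends on neither $n$ nor $\epsilon$, so on a large data set it is less than one pass. Under quadratic growth alone we obtain the same leading term, with a one-time cost that may grow with $n$. The analysis rests on a lemma showing that an inner loop run in an arbitrary metric, with probability at least one half, either exposes a defect of that metric or returns a certified proximal step.
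\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{his} paper concerns the composite finite-sum problem
\begin{equation}\label{prob}
\min_{w\in\mathbb{R}^d}P(w)=F(w)+R(w),\qquad F(w)=\frac1n\sum_{i=1}^nf_i(w),
\end{equation}
in which the $f_i$ are smooth and convex, and $R$ is a convex, possibly nonsmooth function with an inexpensive proximal operator. Regularized least squares and logistic regression are the standard instances. There $n$ is usually very large, and the features may be measured on very different scales. We count work in \emph{oracle calls}. One call returns the value and the gradient of one $f_i$ at one point.

Let the $f_i$ be $L$-smooth, let $P$ be $\mu$-strongly convex, and put $\kappa=L/\mu$. The variance reduced methods SVRG \cite{svrg} and SARAH \cite{sarah} for $R=0$, and Prox-SVRG \cite{xz} for general $R$, reach accuracy $\epsilon$ in $O((n+\kappa)\log(1/\epsilon))$ calls. Acceleration lowers this to $O((n+\sqrt{n\kappa})\log(1/\epsilon))$ \cite{katyusha}, and strong convexity can be weakened to a quadratic growth condition (QGC) \cite{varag}. These bounds depend on the units of the variables. Rescaling one coordinate can make $\kappa$ arbitrarily large.

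Secant information offers a cheap way to adapt to the problem. Barzilai-Borwein (BB) stepsizes were combined with variance reduction in \cite{tan,li}, and a diagonal BB metric was introduced by Park et al. \cite{park}. Yu, Liu, Dai and Sun \cite{yu} built such a metric $U_k$ into a mini-batch proximal SARAH method, called VM-mSRGBB. Their main results \cite[Theorems 3 and 4]{yu} assume $U_k\preceq I/L_\Omega$ and $8L_\Omega u_k^{\max}<b$. They state that, under strong convexity or QGC with modulus $\mu$, an outer loop contracts the expected optimality gap by
\begin{equation}\label{rho}
\rho_k=\frac{1/(\mu u_k^{\min})+4L_\Omega u_k^{\max}/b}{m\,(1-8L_\Omega u_k^{\max}/b)}.
\end{equation}
Here $m$ is the maximal inner loop length, $b$ is the batch size, $L_\Omega$ is the smoothness constant adjusted for the sampling distribution, and $u_k^{\min},u_k^{\max}$ are the extreme diagonal entries of $U_k$. The requirement $\rho_k<1$ forces $m>L_\Omega/\mu$, and \eqref{rho} is never better than for the scalar metric $u_k^{\max}I$. So this bound shows no benefit from the diagonal metric.

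The natural benchmark is $\kappa_*$, the smallest condition number obtainable by a diagonal change of variables. Scaling by the diagonal of a Hessian can square this number \cite{jlmst}. Several methods compete with it when full gradients are used. The multidimensional backtracking of Kunstner et al. \cite{kunstner} takes $O(\sqrt d\,\kappa_*\log(1/\epsilon))$ steps, plus a number of backtracks that is linear in $d$ up to a logarithm. Online scaling \cite{osgm} attains $O(\kappa_*\log(1/\epsilon))$ asymptotically and has been extended to splitting methods \cite{split}. Tyurin et al. \cite{longtails} report the accelerated bound $O((\sqrt{\kappa_*}+\log 2d)\log(1/\epsilon))$ with an additive term of order $d^2\log^2(2d)\sqrt{\kappa_*}(1+d\log\kappa_*)$. On problem \eqref{prob} every step of these methods, including every step spent on learning the metric, costs $n$ calls. The closest stochastic work is that of Zhang et al. \cite{sosgm}. They obtain a rate in terms of $\kappa_*$ for stochastic gradients with small relative error. Their variance reduced method is analyzed through bounds on the stepsize matrix, which brings back the Euclidean condition number.

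We propose a variable metric method with secant tests, VM-ST, and an accelerated version, AVM-ST. For strongly convex $P$ they yield the complexity
\begin{equation}\label{headline}
O\Big((n+\sqrt{n\kappa_*})\log\frac1\epsilon+\min\{\kappa_*,\sqrt{n\kappa_*}\}\,d\log\chi\Big)
\end{equation}
without knowledge of the best metric or of $\kappa_*$, where $\chi$ is a rough upper bound on $\kappa$ (Theorem \ref{thm3}). The first term is the bound of \cite{katyusha,varag} for a user who knows the best metric. The second term is the price of not knowing it, and stays bounded as $n\to\infty$. Under QGC alone we obtain the same first term (Theorem \ref{thm2}). To our knowledge, no earlier variance reduced method has a rate governed by $\kappa_*$. As in VM-mSRGBB, an inner step takes $O(d)$ arithmetic and one proximal step in a diagonal metric. Unlike that method, ours use function values and the SVRG estimator in place of the recursive one.

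Several ingredients are borrowed. Our two metric updates are modeled on the two terms of the diagonal BFGS formula of Gilbert and Lemar\'echal \cite{gl}, and we analyze them with the potential of Byrd and Nocedal \cite{bn}. Learning a metric from failed tests appears in \cite{kunstner,jjm}. The accelerated outer loop is of Monteiro-Svaiter type \cite{ms}, with an error criterion related to that of Carmon et al. \cite{recapp} and restarts in the spirit of \cite{nest13}. What is specific to finite sums is that the metric may be wrong for components that are not sampled. The usual variance bounds then fail although no test detects it. We overcome this by comparing the inner loop with a virtual loop on the Moreau envelopes of the components, and by checking its output on a second, independent set of queries.

Section \ref{method} describes the methods and Section \ref{conv} proves their rates. Section \ref{examples} compares them with VM-mSRGBB on two examples, and Section \ref{concl} concludes.

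\section{The VM-ST method}\label{method}
We write $\|v\|_A^2=v^TAv$, denote the entrywise product by $\circ$, and put
\[
\beta_i(u,w)=f_i(u)-f_i(w)-\nabla f_i(w)^T(u-w)\ge0 .
\]
Throughout, $\gamma=2^{-10}$. The methods maintain a positive diagonal stepsize matrix $U$, initially $U_0$, and change it in two ways.

The \emph{secant test} $(i,u,w)$ computes $y=\nabla f_i(u)-\nabla f_i(w)$ and passes if $\|y\|_U^2\le\beta_i(u,w)$. A failed test triggers a \emph{cut}, which lowers the stepsizes:
\begin{equation}\label{cut}
U^{-1}\leftarrow U^{-1}+\Diag(y\circ y)/\|y\|_U^2 .
\end{equation}
Given a vector $g$ and a positive number $\theta\ge\|g\|_U^2$, a \emph{relaxation} raises them:
\begin{equation}\label{relax}
U^{-1}\leftarrow U^{-1}-\gamma\Diag(g\circ g)/\theta .
\end{equation}
Since $U_{jj}g_j^2\le\theta$, the matrix remains positive definite.

Fix a snapshot $x\in\dom R$ and define
\[
h_i(w)=\beta_i(w,x),\qquad \psi(w)=F(x)+\nabla F(x)^T(w-x)+R(w),
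\]
so that $P=\psi+\frac1n\sum_ih_i$. To \emph{query} $(i,w)$ means to compute $y=\nabla h_i(w)=\nabla f_i(w)-\nabla f_i(x)$, to perform the tests $(i,x,w)$ and $(i,w-\gamma Uy,w)$, and to return the tangent $u\mapsto h_i(w)+y^T(u-w)$. A query takes three oracle calls.

The basic unit of both methods is a \emph{round}, given in Algorithm \ref{round}. It has a center $c$ and a length $m$, and uses
\[
\eta=\gamma^2,\qquad\lambda=\gamma^3m,\qquad H(w)=\psi(w)+\frac1{2\lambda}\|w-c\|_{U^{-1}}^2 .
\]
Its first part is a Prox-SVRG loop for $P+\frac1{2\lambda}\|\cdot-c\|_{U^{-1}}^2$. Its second part builds a lower model from a second set of queries and uses it to check the result.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Round$(x,c,m)$}\label{round}
\textbf{Mode:} \emph{sampled} (requires $c=x$) or \emph{full} (requires $m=n$). All random draws are independent.\;
At the first failed test, apply \eqref{cut} and stop with the outcome \emph{cut}.\;
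$w_0=c$, $y_0=0$\;
\For{$t=1,\ldots,m$}{
$w_t=\arg\min_w\{H(w)+y_{t-1}^Tw+\frac1{2\eta}\|w-w_{t-1}\|_{U^{-1}}^2\}$\;
Draw $i_t$ uniformly from $\{1,\ldots,n\}$ and query $(i_t,w_t)$; let $y_t$ be the slope of the tangent\;
}
$\bar w=\frac1m\sum_{t=1}^mw_t$\;
\For{$s=1,\ldots,m$}{
Draw $j_s$ uniformly from $\{1,\ldots,n\}$ (sampled mode), or set $j_s=s$ (full mode)\;
Draw $\tau_s$ uniformly from $\{1,\ldots,m\}$ and query $(j_s,w_{\tau_s})$; let $\ell_s$ be the tangent\;
Query $(j_s,\bar w)$\;
}
$q=\arg\min_w\{H(w)+\frac1m\sum_s\ell_s(w)\}$, \ $g=U^{-1}(c-q)/\lambda$\;
$\ell(u)=\psi(q)+\frac1m\sum_s\ell_s(q)+g^T(u-q)$\;
\textbf{Output:} \emph{certified}, with $(\bar w,\ell,g)$, if \eqref{cert} holds; otherwise \emph{void}.\;
\end{algorithm}

Let $P_S=\psi+\frac1m\sum_sh_{j_s}$, which equals $P$ in full mode. By the optimality of $q$, the vector $g$ is a subgradient of $\psi+\frac1m\sum_s\ell_s$ at $q$. Hence
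\begin{equation}\label{minor}
\ell\le\psi+\frac1m\sum_{s=1}^m\ell_s\le P_S .
\end{equation}
The round is certified if
\begin{equation}\label{cert}
P_S(\bar w)\le\ell(c)-\frac\lambda2\|g\|_U^2+\frac1{16}\big(P(x)-\ell(x)\big).
\end{equation}

Given $F(x)$ and $\nabla F(x)$, a round costs $O(m)$ calls. Each minimization in it is one proximal step of $R$ in a multiple of the metric $U^{-1}$. The iterates need not be stored, because the pairs $(j_s,\tau_s)$ can be drawn first and queried when $w_{\tau_s}$ is produced. Thus $O(d)$ real numbers and $O(m)$ indices suffice.

VM-ST (Algorithm \ref{alg2}) is intended for large $n$. It runs many sampled rounds for each full gradient, so that the metric can change many times during one pass.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{VM-ST$(\tilde w^0,U_0,m)$}\label{alg2}
\textbf{Input:} $\tilde w^0\in\dom R$; set $U=U_0$ and $N=\lceil n/m\rceil$\;
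\For{$k=0,1,\ldots$}{
Set $x=\tilde w^k$ and compute $F(x)$ and $\nabla F(x)$\;
Select one of the next $N$ rounds uniformly at random\;
Run Round$(x,x,m)$ in sampled mode $N$ times; after each certified round with $g\ne0$, apply \eqref{relax} with $\theta=\|g\|_U^2$\;
If the selected round is certified and its point satisfies $P(\bar w)<P(x)$, set $\tilde w^{k+1}=\bar w$; otherwise set $\tilde w^{k+1}=x$\;
}
\end{algorithm}

AVM-ST (Algorithm \ref{alg3}) uses full rounds as the steps of an accelerated proximal point method. It needs a subgradient of $P$ at the starting point, which is available whenever that point is the output of a proximal step.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{AVM-ST$(\tilde w^0,U_0)$}\label{alg3}
\textbf{Input:} $\tilde w^0$ and $0\ne\zeta\in\partial P(\tilde w^0)$; set $U=U_0$, $\lambda=\gamma^3n$ and $\theta_k=2^{-k}\|\zeta\|_{U_0}^2$\;
\For{$k=0,1,\ldots$}{
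$x=\tilde w^k$, $A=2\lambda$, $G=0$\;
\Repeat{$A\ge16\lambda$ and $\|G/A\|_U^2\le\theta_k$}{
Let $a>0$ solve $a^2=\lambda(A+a)$, and set $z=\tilde w^k-UG$, $c=(Ax+az)/(A+a)$\;
Compute $F(x)$ and $\nabla F(x)$, and run Round$(x,c,n)$ in full mode\;
If it is certified, set $x\leftarrow\bar w$, $G\leftarrow G+ag$, $A\leftarrow A+a$\;
}
Set $\tilde w^{k+1}=x$ and $g_k=G/A$, and apply \eqref{relax} with $(g_k,\theta_k)$\;
}
\end{algorithm}

\section{Convergence analysis}\label{conv}
Two assumptions are in force throughout.
\begin{ass}\label{a1}
The function $R$ is proper, lower semicontinuous and convex, and the solution set $\mathcal W_*$ of \eqref{prob} is nonempty.
\end{ass}
\begin{ass}\label{a2}
Each $f_i$ is convex and has a Lipschitz continuous gradient on $\mathbb{R}^d$.
\end{ass}

Let $P_*$ be the optimal value and $\Delta(w)=P(w)-P_*$. Call a positive diagonal matrix $D$ \emph{admissible} if $\|\nabla f_i(u)-\nabla f_i(w)\|_{D^{-1}}\le\|u-w\|_D$ for all $i,u,w$. For such $D$, \cite[Theorem 2.1.5]{nest04} in the variables $D^{1/2}w$ gives
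\begin{equation}\label{coco}
\|\nabla f_i(u)-\nabla f_i(w)\|_{D^{-1}}^2\le2\beta_i(u,w).
\end{equation}
Let $\kappa_D\in[1,\infty]$ be the least number such that
\begin{equation}\label{qgc}
\min_{u\in\mathcal W_*}\|w-u\|_D^2\le2\kappa_D\Delta(w)\qquad\text{for all }w\in\dom R,
\end{equation}
and let $\kappa_*$ be the infimum of $\kappa_D$ over admissible $D$. QGC means that $\kappa_D$ is finite for one, and then for every, admissible $D$. We measure the mismatch between $U_0$ and $D$ by
\begin{equation}\label{gam}
\Gamma_D=\sum_{j=1}^d(t_j-1-\ln t_j)\ge0,\qquad t_j=\frac1{4(U_0)_{jj}D_{jj}} .
\end{equation}
As in backtracking, initial stepsizes that are too large cost only a logarithm: if all $t_j\le1$, then $\Gamma_D\le\sum_j\ln(1/t_j)$. The matrix $D$ appears only in the analysis. All constants hidden by $O(\cdot)$ are absolute.

Nonuniform sampling as in \cite{yu} reduces to this setting. Suppose that $f_i$ is $L_i$-smooth and has probability $\pi_i>0$, and let $L_\Omega=\max_iL_i/(n\pi_i)$. Replace $f_i$ by $n_i=\lceil n\pi_i\rceil$ copies of $\frac{n'}{nn_i}f_i$, where $n'=\sum_in_i\le2n$. The average is unchanged and $2L_\Omega I$ is admissible. A fixed partition into mini-batches is covered by treating each batch as one component.

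The first lemma accounts for all changes of the metric.
\begin{lem}\label{lem1}
Let $D$ be admissible. Suppose that $J$ cuts and $K$ relaxations, the latter with data $(g_k,\theta_k)$, are applied to $U_0$ in any order. Then
\[
\frac J6+\frac\gamma4\sum_k\frac{\|g_k\|_{D^{-1}}^2}{\theta_k}\le\Gamma_D+2\gamma K .
\]
\end{lem}
\begin{IEEEproof}
Consider the nonnegative sum \eqref{gam} with the current $U$ in place of $U_0$. A cut multiplies $t_j$ by $1+p_j$, where the numbers $p_j=U_{jj}y_j^2/\|y\|_U^2$ add up to one. So $\sum_j\ln t_j$ grows by at least $\ln2$. The sum $\sum_jt_j$ grows by $\|y\|_{D^{-1}}^2/(4\|y\|_U^2)$, which is less than $1/2$ by \eqref{coco} and the failure of the test. The potential therefore drops by at least $\ln2-1/2>1/6$.

A relaxation multiplies $t_j$ by $1-\gamma p_j$, where now $p_j=U_{jj}g_j^2/\theta$ and $\sum_jp_j\le1$. Then $\sum_j\ln t_j$ drops by at most $2\gamma$, and $\sum_jt_j$ drops by $\gamma\|g\|_{D^{-1}}^2/(4\theta)$. Adding all changes proves the claim.
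\end{IEEEproof}

Next we relate a query to the Moreau envelope
\[
\hat h_i(w)=\min_u\Big\{h_i(u)+\frac1{2\gamma}\|u-w\|_{U^{-1}}^2\Big\}.
\]
We use the following standard facts. The function $\hat h_i$ is convex and $(1/\gamma)$-smooth in the norm $\|\cdot\|_{U^{-1}}$, whatever $U$ is. The minimum is attained at $w^+=w-\gamma U\nabla\hat h_i(w)$, and $\nabla h_i(w^+)=\nabla\hat h_i(w)$. For an affine function $\varphi$ with slope $y$, write $\hat\varphi=\varphi-\frac\gamma2\|y\|_U^2$.

\begin{lem}\label{lem2}
Let $\varphi\le h_i$ be affine with slope $y$. Then, for all $u$,
\begin{equation}\label{low}
\hat h_i(u)\ge\hat\varphi(u)+\frac\gamma2\|y-\nabla\hat h_i(u)\|_U^2 .
\end{equation}
If $\varphi$ is returned by a query $(i,w)$ that passes both tests, or if $\varphi$ is the tangent of $h_i$ at $w^+$, then also
\begin{equation}\label{up}
\hat h_i(w)\le\hat\varphi(w)+\gamma^2\|y\|_U^2 .
\end{equation}
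\end{lem}
\begin{IEEEproof}
The proof is in Appendix \ref{appA}.
\end{IEEEproof}

The key lemma assumes no relation between $U$ and the smoothness of the components.
\begin{lem}\label{lem3}
For every $x\in\dom R$, every positive diagonal $U$, and all $c$ and $m$ allowed by the mode, Round$(x,c,m)$ is cut or certified with probability at least $1/2$.
\end{lem}
\begin{IEEEproof}
The proof is in Appendix \ref{appB}.
\end{IEEEproof}

\subsection{VM-ST for strongly convex functions}
Of strong convexity we need only two consequences, QGC and uniqueness of the minimizer.

\begin{thm}\label{thm1}
Let Assumptions \ref{a1} and \ref{a2} hold and let $\mathcal W_*=\{w_*\}$. For every admissible $D$ with $m\ge4\gamma^{-4}\kappa_D$, the iterates of VM-ST satisfy
\begin{equation}\label{rate1}
\E\,\Delta(\tilde w^K)\le2^{6\Gamma_D/N}\,(0.92)^K\,\Delta(\tilde w^0),\qquad N=\lceil n/m\rceil .
\end{equation}
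Hence, for $l\ge1$, the expected gap is at most $e^{-l}\Delta(\tilde w^0)$ after $K=\lceil12l+50\Gamma_D/N\rceil$ outer loops, and these loops use $O((n+m)l+m\Gamma_D)$ oracle calls.
\end{thm}

\begin{IEEEproof}
Call a round with snapshot $x$ \emph{productive} if it is certified and $\Delta(\bar w)\le\Delta(x)/2$. Call it \emph{informative} if it is cut, or if it is certified and $\gamma\|g\|_{D^{-1}}^2>\|g\|_U^2$. We first show that, given the past, each round is productive or informative with probability at least $1/4$.

Fix $w\in\dom R$. Since $-\nabla F(w_*)\in\partial R(w_*)$, inequality \eqref{coco} gives, as in \cite{xz},
\[
\frac1n\sum_i\|\nabla f_i(w)-\nabla f_i(w_*)\|_{D^{-1}}^2\le\frac2n\sum_i\beta_i(w,w_*)\le2\Delta(w).
\]
Using this and \eqref{qgc} at both $w$ and $x$, we get
\[
\frac1n\sum_i\|\nabla h_i(w)\|_{D^{-1}}^2\le4(\Delta(w)+\Delta(x)),\qquad\|w-x\|_D^2\le4\kappa_D(\Delta(w)+\Delta(x)).
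\]
By convexity, $0\le h_i(w)\le\nabla h_i(w)^T(w-x)$. So $P_S(w)$ has mean $P(w)$ and variance at most $16\kappa_D(\Delta(w)+\Delta(x))^2/m$. By Chebyshev's inequality,
\begin{equation}\label{dev}
|P_S(w)-P(w)|\le\tfrac1{16}\big(\Delta(w)+\Delta(x)\big)
\end{equation}
fails with probability at most $2^{12}\kappa_D/m\le1/8$. The indices $j_s$ are independent of the first loop of the round. Hence the probability that this loop is completed and \eqref{dev} fails at $\bar w$ or at $w_*$ is at most $1/4$. By Lemma \ref{lem3}, with probability at least $1/4$ the round is either cut, or certified with \eqref{dev} valid at both points.

Consider the second case and suppose that the round is not informative. By \eqref{minor}, \eqref{dev} and \eqref{qgc},
\[
\ell(x)-P_*\le P_S(w_*)-P_*+g^T(x-w_*)\le\frac{\Delta(x)}{16}+\|g\|_U\sqrt{2\kappa_D\Delta(x)/\gamma}.
\]
Inserting this in \eqref{cert} with $c=x$, and maximizing over $\|g\|_U$, we obtain
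\[
P_S(\bar w)-P_*\le\frac{15}{16}\big(\ell(x)-P_*\big)+\frac{\Delta(x)}{16}-\frac\lambda2\|g\|_U^2
\le\Big(\frac18+\frac{\kappa_D}{\gamma\lambda}\Big)\Delta(x)\le\frac38\Delta(x).
\]
Now \eqref{dev} at $\bar w$ gives $\frac{15}{16}\Delta(\bar w)\le\frac7{16}\Delta(x)$. The round is productive, as claimed.

Let $B_k$ be the indicator that the selected round of outer loop $k$ is productive, and let $I_k$ be the fraction of informative rounds in that loop. The selection is independent of the rounds. So $Y_k=B_k+I_k\in[0,2]$ has mean at least $1/4$, conditionally on the earlier loops. Since $2^{-y}\le1-3y/8$ on $[0,2]$,
\[
\E\,2^{-\sum_{k<K}Y_k}\le(29/32)^K .
\]
Each informative round contributes at least $1/6$ to the left side of Lemma \ref{lem1}, and the first $K$ loops contain at most $KN$ relaxations. Therefore $\sum_{k<K}I_k\le6\Gamma_D/N+12\gamma K$ on every sample path. The gap never increases, and it is at least halved when $B_k=1$. Thus
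\[
\Delta(\tilde w^K)\le2^{-\sum_{k<K}Y_k}\,2^{6\Gamma_D/N+12\gamma K}\,\Delta(\tilde w^0).
\]
Taking expectations and using $2^{12\gamma}\cdot29/32<0.92$ proves \eqref{rate1}. The last statement follows because $\ln(1/0.92)>1/12$, an outer loop costs $O(n+m)$ calls, and $(n+m)/N\le2m$.
\end{IEEEproof}

Compared with \eqref{rho}, the required inner loop length has dropped from order $\kappa$ to order $\kappa_D$, and nothing is assumed about the metrics that the method generates. If $n\ge m\Gamma_D$, the whole effect of not knowing $D$ is a factor of at most $64$ in \eqref{rate1}.

\subsection{AVM-ST for non-strongly convex functions}
We now allow an arbitrary solution set.

\begin{thm}\label{thm2}
Let Assumptions \ref{a1} and \ref{a2} and QGC hold, and let $D$ be any admissible matrix. For every $K\ge1$, AVM-ST almost surely completes $K$ outer loops, and
\begin{equation}\label{rate2}
\Delta(\tilde w^K)\le2^{17-K}\kappa_D(K+\Gamma_D)\,\theta_0 .
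\end{equation}
For $0<\delta<1$, with probability at least $1-\delta$ the number of oracle calls in these loops is
\begin{equation}\label{cost2}
O\Big(n\big(K+\Gamma_D+\ln\tfrac1\delta\big)+\sqrt{n\kappa_DK(K+\Gamma_D)}\Big).
\end{equation}
\end{thm}

\begin{IEEEproof}
Fix an outer loop $k$, and write $x_0=\tilde w^k$, $\Delta_k=\Delta(x_0)$ and $\xi_k=\Delta_k/\theta_k$. Let $\Lambda$ be the affine function that starts as the constant $2\lambda P(x_0)$ and receives the term $a\ell$ at each certified round. Its slope is $G$. By \eqref{minor},
\begin{equation}\label{Lam}
\Lambda(u)\le2\lambda P(x_0)+(A-2\lambda)P(u)\qquad\text{for all }u\in\dom R .
\end{equation}
We claim that throughout the loop
\begin{equation}\label{inv}
AP(x)\le\Lambda(x_0)-\tfrac12\|G\|_U^2 .
\end{equation}
This holds initially. A void round changes nothing. A cut decreases $U$, which can only increase the right side. A certified round changes the right side by $a\ell(z)-\frac{a^2}2\|g\|_U^2$. Multiplying \eqref{cert} by $A+a$ gives
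\begin{align*}
(A+a)P(\bar w)&\le A\ell(x)+a\ell(z)-\frac{a^2}2\|g\|_U^2+\frac{A+a}{16}\big(P(x)-\ell(x)\big)\\
&\le AP(x)+a\ell(z)-\frac{a^2}2\|g\|_U^2,
\end{align*}
where the second inequality uses $\ell(x)\le P(x)$ and $a\le A$, which follows from $A\ge2\lambda$. This proves \eqref{inv}.

From \eqref{Lam} at $u=x_0$ and \eqref{inv} we get $\|G/A\|_U^2\le2\Delta_k/A$. So the loop has ended once $A\ge\max\{16\lambda,2\xi_k\}$. A certified round increases $\sqrt A$ by at least $a/(2\sqrt{A+a})=\sqrt\lambda/2$. Hence loop $k$ contains at most $9+\sqrt{8\xi_k/\lambda}$ certified rounds.

Let $u$ be the point of $\mathcal W_*$ nearest to $x_0$ in $\|\cdot\|_D$. At the end of the loop we have $A\ge16\lambda$ and $\Lambda(x_0)=\Lambda(u)+Ag_k^T(x_0-u)$. Then \eqref{inv}, \eqref{Lam} and \eqref{qgc} yield
\[
\Delta_{k+1}\le\frac{\Delta_k}8+\|g_k\|_{D^{-1}}\sqrt{2\kappa_D\Delta_k}\le\frac{\Delta_k}4+4\kappa_D\|g_k\|_{D^{-1}}^2 .
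\]
Dividing by $\theta_{k+1}=\theta_k/2$, we obtain
\begin{equation}\label{xi}
\xi_{k+1}\le\tfrac12\xi_k+8\kappa_D\|g_k\|_{D^{-1}}^2/\theta_k .
\end{equation}
To bound $\xi_0$, note that convexity and \eqref{qgc} give $\Delta_0\le\|\zeta\|_{D^{-1}}\sqrt{2\kappa_D\Delta_0}$. Hence $\Delta_0\le2\kappa_D\|\zeta\|_{D^{-1}}^2\le8\kappa_D\theta_0\max_jt_j$, with $t_j$ as in \eqref{gam}. Since $\ln t\le t/2$, we have $t_j\le2(\Gamma_D+1)$, and so $\xi_0\le16\kappa_D(\Gamma_D+1)$. Summing \eqref{xi} and applying Lemma \ref{lem1}, we find that whenever $K'\le K$ loops have been completed,
\begin{equation}\label{sumxi}
\sum_{k=0}^{K'}\xi_k\le2\xi_0+16\kappa_D\Big(\frac{4\Gamma_D}\gamma+8K\Big)\le2^{17}\kappa_D(K+\Gamma_D).
\end{equation}
With $K'=K$ this gives \eqref{rate2}.

By Lemma \ref{lem1}, the first $K$ loops contain at most $6\Gamma_D+K$ cuts. By \eqref{sumxi} and the Cauchy-Schwarz inequality, the number of their rounds that are not void is therefore at most
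\[
T=6\Gamma_D+10K+2^{10}\sqrt{\kappa_DK(K+\Gamma_D)/\lambda}
\]
on every sample path. By Lemma \ref{lem3} and the Azuma-Hoeffding inequality, more than a quarter of the first $T'$ rounds are not void, except with probability $e^{-T'/8}$. So for integers $T'\ge4T$ the $K$ loops are completed within $T'$ rounds with probability at least $1-e^{-T'/8}$. Each round costs $O(n)$ calls, which proves \eqref{cost2} and almost sure completion.
\end{IEEEproof}

Accuracy $\epsilon$ is reached with $K=O(\log(2+\kappa_D(1+\Gamma_D)\theta_0/\epsilon))$, and for fixed $\delta$ the cost is $O((n+\sqrt{n\kappa_D})(K+\Gamma_D))$. One run satisfies this bound for every $D$. In particular, the coefficient of $\log(1/\epsilon)$ is $O(n+\sqrt{n\kappa_*})$ for any $U_0$. If the components are $L$-smooth and $U_0=I/(4L)$, then $\Gamma_{LI}=0$, so the Euclidean accelerated rate also holds, with no additive term in $d$.

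\subsection{Complexity in terms of the best diagonal metric}
We finally combine the two methods. The constants $L$ and $\mu$ below may be rough bounds, since they enter only through logarithms.

\begin{thm}\label{thm3}
Let Assumptions \ref{a1} and \ref{a2} hold, let each $f_i$ be $L$-smooth, and let $P$ be $\mu$-strongly convex with $0<\mu\le L$. Take $U_0=I/\mu$, and let $\theta_0$ be as in Algorithm \ref{alg3}. For $0<\epsilon\le\theta_0$ and $0<\delta<1$, put
\[
l=1+\ln\frac{\theta_0}{\epsilon\delta},\qquad\bar\Gamma=d\ln\frac{12L}\mu .
\]
There is a combination of VM-ST and AVM-ST that does not use $\kappa_*$ and whose best point satisfies $\Delta(w)\le\epsilon$, with probability at least $1-\delta$, after
\[
O\big((n+\sqrt{n\kappa_*})\,l+\min\{\kappa_*,\sqrt{n\kappa_*}\}\,\bar\Gamma\big)
\]
oracle calls.
\end{thm}

\begin{IEEEproof}
Choose an admissible $D_1$ with $\kappa_{D_1}\le2\kappa_*$, and put $D=2(D_1^{-1}+I/L)^{-1}+\mu I$. Let $y=\nabla f_i(u)-\nabla f_i(w)$. Adding \eqref{coco} to the same inequality with $u$ and $w$ exchanged shows that $\|y\|_{D_1^{-1}}^2$ and $\|y\|_2^2/L$ are both at most $y^T(u-w)$. Averaging, we get $\|y\|_{D^{-1}}^2\le y^T(u-w)$, so $D$ is admissible. From $D\preceq2D_1+\mu I$ and strong convexity, $\kappa_D\le2\kappa_{D_1}+1\le5\kappa_*$. From $\mu I\preceq D\preceq3LI$, we get $\mu/(12L)\le t_j\le1$ and hence $\Gamma_D\le\bar\Gamma$.

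The combined method alternates oracle calls between two processes and keeps the outer iterate of least objective value. The first process is AVM-ST. The second runs VM-ST from $(\tilde w^0,U_0)$ with $m=m_0,2m_0,4m_0,\ldots$ in turn, where $m_0=\lceil nl/(l+\bar\Gamma)\rceil$, each time for $\lceil12l+50\bar\Gamma/N\rceil$ outer loops.

Suppose that $n\le\kappa_*$. Since $\kappa_*\le L/\mu$, the right side of \eqref{rate2} is at most $\epsilon$ for some $K=O(l+\bar\Gamma)$. The cost \eqref{cost2} is then $O(\sqrt{n\kappa_*}\,(l+\bar\Gamma))$.

Suppose that $n>\kappa_*$. A run of VM-ST with $m\ge m_0$ costs $O((n+m)l+m\bar\Gamma)=O(m(l+\bar\Gamma))$ calls. Summing a geometric series, all runs up to and including the first with $m\ge4\gamma^{-4}\kappa_D$ cost
\[
O\big((m_0+\kappa_*)(l+\bar\Gamma)\big)=O(nl+\kappa_*\bar\Gamma).
\]
Strong convexity gives $\Delta(\tilde w^0)\le\|\zeta\|_2^2/(2\mu)\le\theta_0$. By Theorem \ref{thm1}, the last of these runs has expected gap at most $\epsilon\delta$, and Markov's inequality finishes the proof.
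\end{IEEEproof}

This is \eqref{headline} with $\chi=12L/\mu$. For the full gradient methods of \cite{kunstner,osgm,longtails}, the condition number refers to the smoothness of $F$ and may be smaller than ours. That quantity is covered by applying Theorem \ref{thm2} with $F$ as the only component.

\section{Comparison with VM-mSRGBB}\label{examples}
Both examples use uniform sampling.

\subsection{The clipped BB metric does not attain $\kappa_*$}
Let $M\ge8$, write $w=(\alpha,\alpha')\in\mathbb{R}^2$, and take
\[
f_i(w)=\alpha^2+M\alpha\alpha'+M^2\alpha'^2\quad\text{for all }i,\qquad R(w)=M|\alpha'| .
\]
The minimizer is $0$. The Hessian lies between $D/3$ and $D=3\Diag(1,M^2)$, so $\kappa_*\le3$, whereas $\kappa\ge M^2$.

Start VM-mSRGBB at $(1,0)$ with an initial stepsize of at most $1/L_\Omega$. Its gradient estimates are exact. At a point $(\alpha,0)$ with $0<\alpha\le1$ the gradient is $(2\alpha,M\alpha)$. The proximal step therefore keeps $\alpha'=0$ and multiplies $\alpha$ by $1-2U_{11}$. Every secant pair $(s_k,y_k)$ thus satisfies $\|y_k\|_2\ge M\|s_k\|_2$. The rule of \cite{yu} clips all stepsizes at $2\|s_k\|_2/(m\|y_k\|_2)\le2/(mM)$. Hence each outer loop that uses this rule multiplies $\alpha$ by at least $(1-4/(mM))^m\ge1-4/M$.

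For any choice of its remaining parameters, VM-mSRGBB therefore needs $\Omega(nM\log(1/\epsilon))$ calls as $\epsilon\to0$. By Theorem \ref{thm1}, VM-ST with $U_0=I$ and $m=12\gamma^{-4}$ needs $O(n\log(1/\epsilon)+\log M)$ calls.

\subsection{The factor \eqref{rho} fails for long inner loops}
We have compared our bounds with \eqref{rho} as stated, but have not used it, for the following reason. Take $d=1$, $n=2$, $f_1(w)=w^2$, $f_2=R=0$, $b=1$, $\tilde w^0=1$ and $U_0=u=1/32$. The hypotheses of \cite[Theorem 3]{yu} hold for large $m$ with $L_\Omega=2$ and $\mu=1$, and $\rho_0\to0$ as $m\to\infty$.

The recursive estimator satisfies $v_1=w_1=1$, $w_{t+1}=w_t-uv_t$ and $v_{t+1}=(1-ua_t)v_t$, with $a_t$ independent and uniform on $\{0,2\}$. So $\E v_t^2\to0$. The error $v_t-w_t$ is a martingale whose first increment is $\pm u$, so $\E(v_t-w_t)^2\ge u^2$ for $t\ge2$. It follows that $\liminf_t\E w_t^2\ge u^2$. The true contraction factor of the first outer loop is $\frac1m\sum_{t=1}^m\E w_{t+1}^2$, which does not tend to zero. This refutes the particular factor \eqref{rho}, though not linear convergence as such.

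\section{Conclusion}\label{concl}
We have shown that a variance reduced proximal method can converge at the accelerated rate of the best diagonal metric without knowing that metric. This holds for general convex regularizers under quadratic growth. For strongly convex problems, the cost of learning the metric is bounded independently of the sample size and of the accuracy. The results are complexity bounds. Their absolute constants were chosen to keep the proofs short and are very large, so we make no claim about practical performance. We have not shown that the additive term in \eqref{headline} is necessary, nor that it can be made independent of $n$ when the minimizer is not unique.

\appendices
\section{Proof of Lemma \ref{lem2}}\label{appA}
After the change of variables $w\mapsto U^{-1/2}w$ we may assume that $U=I$. With $y'=\nabla\hat h_i(u)$,
\[
\hat h_i(u)=h_i(u-\gamma y')+\frac\gamma2\|y'\|^2\ge\varphi(u)-\gamma y^Ty'+\frac\gamma2\|y'\|^2=\hat\varphi(u)+\frac\gamma2\|y-y'\|^2,
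\]
which is \eqref{low}. If $\varphi$ is the tangent at $w^+$ and $u=w$, then $y=y'$ and equality holds. This gives \eqref{up} in that case.

For a query that passes, put $w'=w-\gamma y$ and $v=\nabla f_i(w')-\nabla f_i(w)$. The second test and convexity give
\[
\|v\|^2\le\beta_i(w',w)\le v^T(w'-w)\le\gamma\|v\|\|y\| .
\]
Thus $\|v\|\le\gamma\|y\|$ and $\beta_i(w',w)\le\gamma^2\|y\|^2$. Since $h_i-f_i$ is affine,
\[
\hat h_i(w)\le h_i(w')+\frac\gamma2\|y\|^2=h_i(w)-\frac\gamma2\|y\|^2+\beta_i(w',w)\le\hat\varphi(w)+\gamma^2\|y\|^2 .
\]

\section{Proof of Lemma \ref{lem3}}\label{appB}
The metric is fixed until the round stops, so we may again assume that $U=I$. We write $\av_t$ and $\av_s$ for averages over $\{1,\ldots,m\}$.

\emph{Step 1: a virtual round.}
For each pair $(i,w)$, let $\varphi_{i,w}$ be the tangent of $h_i$ at $w$ if the query $(i,w)$ passes both tests, and the tangent of $h_i$ at $w^+$ otherwise. By Lemma \ref{lem2}, it satisfies \eqref{low} and \eqref{up} in both cases. The virtual round uses the same random indices as the real one, answers each query by $\varphi_{i,w}$, and never stops early. The two coincide unless the real round is cut. It therefore suffices to find an event of probability at least $1/2$ on which \eqref{cert} holds whenever no test fails.

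All quantities below belong to the virtual round, and all expectations are finite sums. Let $\varphi_t=\varphi_{i_t,w_t}$, with slope $y_t$, and let $z_s$ be the slope of $\ell_s$. In both modes, every function $\Phi$ satisfies
\begin{equation}\label{dec}
\E\av_t\Phi(i_t,w_t)=\E\,\frac1{mn}\sum_{t,i}\Phi(i,w_t)=\E\av_s\Phi(j_s,w_{\tau_s}).
\end{equation}
In particular, $V:=\E\av_t\|y_t\|^2=\E\av_s\|z_s\|^2$.

Let $\bar y$ be the average of the slopes of $\varphi_{i,w_t}$ over all $i$ and $t$. Then $\av_ty_t-\bar y$ is an average of martingale differences, with second moment at most $V/m$. Given the first loop, the $z_s$ are independent and $\av_sz_s$ has mean $\bar y$. Hence $e=\av_ty_t-\av_sz_s$ satisfies
\begin{equation}\label{evar}
\E\|e\|^2\le2V/m .
\end{equation}

\emph{Step 2: a pathwise inequality.}
For $u\in\dom R$, the optimality of $w_t$ gives
\[
y_{t-1}^T(w_t-u)+H(w_t)-H(u)\le\frac{\|w_{t-1}-u\|^2-\|w_t-u\|^2-\|w_t-w_{t-1}\|^2}{2\eta}.
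\]
Sum over $t$, recall that $y_0=0$ and $w_0=c$, and add the inequalities
\begin{align*}
y_t^T(w_t-w_{t+1})&\le\frac\eta2\|y_t\|^2+\frac1{2\eta}\|w_{t+1}-w_t\|^2\qquad(1\le t<m),\\
y_m^T(w_m-u)&\le\frac\eta2\|y_m\|^2+\frac1{2\eta}\|w_m-u\|^2 .
\end{align*}
Since $m\eta=\lambda/\gamma$, the result is
\[
\av_t\big[y_t^T(w_t-u)+H(w_t)\big]\le H(u)+\frac\gamma{2\lambda}\|c-u\|^2+\frac{\gamma^2}2\av_t\|y_t\|^2 .
\]
Put $Y=\av_t[H(w_t)+\hat h_{i_t}(w_t)]$. By \eqref{up}, for all $u\in\dom R$,
\begin{equation}\label{star}
Y\le H(u)+\av_t\hat\varphi_t(u)+\frac\gamma{2\lambda}\|c-u\|^2+\frac32\gamma^2\av_t\|y_t\|^2 .
\end{equation}

\emph{Step 3: three error terms.}
Let $p$ minimize the $(1/\lambda)$-strongly convex function $\Psi=H+\frac1n\sum_i\hat h_i$. Define the deterministic quantities
\[
y_i^*=\nabla\hat h_i(p),\qquad r^2=\|c-p\|^2/\lambda,\qquad\sigma^2=\frac1n\sum_i\|y_i^*\|^2 .
\]
The point $q$ also minimizes $H+\av_s\hat\ell_s$. By strong convexity and \eqref{low},
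\begin{align*}
X_1&:=\Psi(\bar w)-\Psi(p)\ \ge\ \frac{\|\bar w-p\|^2}{2\lambda},\\
X_2&:=\av_s\big[\hat h_{j_s}(p)-\hat\ell_s(p)\big]\ \ge\ \frac\gamma2\av_s\|z_s-y_{j_s}^*\|^2,\\
X_3&:=H(\bar w)+\av_s\hat h_{j_s}(\bar w)-H(q)-\av_s\hat\ell_s(q)\ \ge\ \frac{\|\bar w-q\|^2}{2\lambda}+\frac\gamma2\av_s\|z_s-\nabla\hat h_{j_s}(\bar w)\|^2 .
\end{align*}
With $X=X_1+X_2+X_3$, these bounds imply
\begin{equation}\label{aux}
\|q-p\|^2\le4\lambda X,\qquad V\le2\sigma^2+\frac4\gamma\E X .
\end{equation}
By \eqref{dec} and convexity, $\E Y\ge\E\Psi(\bar w)$. Also by \eqref{dec}, $\av_t\hat\varphi_t(p)$ and $\av_s\hat\ell_s(p)$ have the same mean. Taking $u=p$ in \eqref{star} therefore gives
\[
\E(X_1+X_2)\le\frac\gamma2r^2+\frac32\gamma^2V .
\]
Since \eqref{star} holds pathwise, we may also take $u=q$. The difference $\av_t\hat\varphi_t(q)-\av_s\hat\ell_s(q)$ equals its value at $p$, which has mean zero, plus $e^T(q-p)$. Moreover, $H(\bar w)+\av_s\hat h_{j_s}(\bar w)$ has mean $\E\Psi(\bar w)$. Hence
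\begin{align*}
\E X_3&\le\E\Big[e^T(q-p)+\frac\gamma{2\lambda}\|c-q\|^2\Big]+\frac32\gamma^2V\\
&\le\E\Big[4\lambda\|e\|^2+\frac X4+\gamma r^2+4\gamma X\Big]+\frac32\gamma^2V,
\end{align*}
where the second inequality uses Young's inequality and \eqref{aux}. By \eqref{evar}, $4\lambda\E\|e\|^2\le8\gamma^3V\le\gamma^2V$. Adding the two estimates and using \eqref{aux} again,
\[
\E X\le\frac32\gamma r^2+4\gamma^2V+\Big(\frac14+4\gamma\Big)\E X\le\frac32\gamma r^2+8\gamma^2\sigma^2+\Big(\frac14+20\gamma\Big)\E X .
\]
Thus $\E X\le3\gamma r^2+16\gamma^2\sigma^2$.

\emph{Step 4: passing to computed quantities.}
Let $\sigma_S^2=\av_s\|y_{j_s}^*\|^2$ and $X_4=\gamma\max\{\sigma^2-2\sigma_S^2,0\}$. Then $X_4=0$ in full mode, and also if $\sigma=0$. In sampled mode $c=x$. As $x$ minimizes $\hat h_i$, we then have $\|y_i^*\|^2\le\|p-x\|^2/\gamma^2=\gamma mr^2$. So $\sigma_S^2$ has mean $\sigma^2$ and variance at most $\gamma r^2\sigma^2$. Since $\sigma^2-2\sigma_S^2\le(\sigma^2-\sigma_S^2)^2/\sigma^2$ for $\sigma>0$, we conclude that $\E X_4\le\gamma^2r^2$ in all cases.

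The nonnegative variable $Z=X+X_4$ thus has mean at most $16\gamma(r^2+\gamma\sigma^2)=(r^2+\gamma\sigma^2)/64$. By Markov's inequality, the event
\[
32Z\le r^2+\gamma\sigma^2
\]
has probability at least $1/2$. Put $\bar r^2=\|\bar w-c\|^2/\lambda$ and $\bar\sigma^2=\av_s\|z_s\|^2$. The lower bounds on $X_1$ and $X_2$ give
\[
r^2\le2\bar r^2+4X_1,\qquad\gamma\sigma^2\le2\gamma\sigma_S^2+X_4\le4\gamma\bar\sigma^2+8X_2+X_4 .
\]
On the above event, therefore, $32Z\le2\bar r^2+4\gamma\bar\sigma^2+8Z$, and so
\begin{equation}\label{X3}
4X_3\le4Z\le\frac13\bar r^2+\frac23\gamma\bar\sigma^2 .
\end{equation}

\emph{Step 5: the certificate.}
Suppose that \eqref{X3} holds and no test fails. Apply \eqref{low} and \eqref{up} at $\bar w$ to the query $(j_s,\bar w)$, whose slope is $y=\nabla h_{j_s}(\bar w)$. They give $\|y-\nabla\hat h_{j_s}(\bar w)\|^2\le2\gamma\|y\|^2$, and hence $\|y\|^2\le\frac32\|\nabla\hat h_{j_s}(\bar w)\|^2$. By \eqref{low}, also $h_{j_s}(\bar w)\le\hat h_{j_s}(\bar w)+\frac\gamma2\|y\|^2$. With the lower bound on $X_3$, we obtain
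\[
\av_s\big[h_{j_s}(\bar w)-\hat h_{j_s}(\bar w)\big]\le\frac34\gamma\av_s\|\nabla\hat h_{j_s}(\bar w)\|^2\le\frac32\gamma\bar\sigma^2+3X_3 .
\]
Using the definition of $X_3$, then \eqref{X3} and $\hat\ell_s\le\ell_s$,
\begin{align*}
P_S(\bar w)&=H(\bar w)-\tfrac12\bar r^2+\av_sh_{j_s}(\bar w)\\
&\le H(q)+\av_s\hat\ell_s(q)+4X_3-\tfrac12\bar r^2+\tfrac32\gamma\bar\sigma^2\\
&\le H(q)+\av_s\ell_s(q)+3\gamma\bar\sigma^2 .
\end{align*}
Because $c-q=\lambda g$, we have $H(q)+\av_s\ell_s(q)=\ell(c)-\frac\lambda2\|g\|^2$. Finally, the first test of the query $(j_s,w_{\tau_s})$ says that $\|z_s\|^2\le\beta_{j_s}(x,w_{\tau_s})=-\ell_s(x)$. Together with \eqref{minor} and $\psi(x)=P(x)$, this gives $\bar\sigma^2\le P(x)-\ell(x)$. Since $3\gamma\le1/16$, inequality \eqref{cert} follows.

\end{document}
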